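# On the Number of Sparse Local Minimizers of the CEL0 Relaxation for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We count the strict local minimizers of the CEL0 relaxation of ℓ₀-regularized least squares for an $M\times N$ Gaussian matrix with $1\ll\log(N/M)\ll M$, among supports whose size is of order $K=M/(2\log(N/M))$. For bounded $O(K)$-sparse signals and Gaussian noise, we obtain an explicit exponent for their typical number, as a function of the residual and of the missed and false components. Where it is negative, there is no such minimizer. Where it is positive, it is unchanged if one also requires optimality against every change of $o(K)$ indices. Under a separation condition on signal and noise, we deduce the sharp number of measurements above which the oracle solution is the only strict local minimizer that does at least as well as the zero vector.**

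## I. Introduction

Let $A\in\mathbb R^{M\times N}$, with $M\ll N$, have columns $a_1,\dots,a_N$, and let $y=Ax^\star+n$ be noisy measurements of a sparse vector $x^\star$. A natural estimate of $x^\star$ is a minimizer of

$$F_0(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_0,\qquad\lambda>0.\tag{1}$$

For generic data, every support of size at most $M$ carries a strict local minimizer of $F_0$ [12]. The CEL0 relaxation [14]

$$\tilde F(x)=\tfrac12\|Ax-y\|^2+\sum_{i=1}^N\Big(\lambda-\tfrac12\big(\sqrt{2\lambda}-\|a_i\||x_i|\big)_+^2\Big)\tag{2}$$

keeps the global minimizers of $F_0$ and discards some of the local ones. Soubies, Blanc-Féraud and Aubert characterized the set $\tilde{\mathcal S}$ of its strict local minimizers. Write $\mathbb I_N=\{1,\dots,N\}$, let $\sigma_x$ be the support of $x$, and let $A_\omega$ be the submatrix with columns in $\omega$.

**Theorem 1** (Strict local optimality for $\tilde F$ [15, 16])**.** *A point $x$ belongs to $\tilde{\mathcal S}$ if and only if $A_{\sigma_x}$ has full column rank, $A_{\sigma_x}^T(Ax-y)=0$, and*

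- *$|x_i|>\sqrt{2\lambda}/\|a_i\|$ for all $i\in\sigma_x$,*
- *$|\langle a_i,Ax-y\rangle|<\sqrt{2\lambda}\,\|a_i\|$ for all $i\notin\sigma_x$.*

They used this criterion to enumerate $\tilde{\mathcal S}$ for random $5\times10$ matrices, found the Normal distribution particularly favorable, and called for further analysis. Three questions underlie that experiment. How many minimizers survive? Would a stronger local optimality condition remove many more? When do the spurious minimizers that a descent method could reach disappear?

Existing results mainly give sufficient conditions for absence. Under restricted isometry assumptions, the oracle solution is the only sparse critical point [1, 3]; see also [10] for less concave penalties. Union bounds exclude spurious fixed points of iterative hard thresholding [2]. For best subset selection with sparsity $s$, spurious swap-optimal points disappear when $M$ is of order $s\log N$, with unmatched constants [7]. On the counting side, there are non-rigorous replica counts of supports with a given residual [13], and Kac–Rice computations of expected numbers of minima for smooth losses [11]. To our knowledge, the typical number of CEL0 minimizers with a given sparsity, residual and overlap was not known.

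We answer the three questions under the following assumption. Put

$$L=\log(N/M),\qquad K=\frac M{2L},\qquad\omega^\star=\sigma_{x^\star},\qquad s=\#\omega^\star.$$

The number $K$ is the Donoho–Tanner limit on the sparsity that ℓ₁ minimization recovers as $M/N\to0$ [5].

**Assumption 1.** *As $N\to\infty$, both $L$ and $K$ tend to infinity. The entries of $A$ are independent $\mathcal N(0,1/M)$ variables. The noise $n\sim\mathcal N(0,\gamma^2\mathrm{Id})$ is independent of $A$, and $\gamma^2L/\lambda\to\nu\in[0,\infty)$. The signal is deterministic, $|x_i^\star|\le t_{\max}\sqrt{2\lambda}$ for a fixed $t_{\max}$, and*

$$\pi_N:=\frac1K\sum_{i\in\omega^\star}\delta_{|x_i^\star|/\sqrt{2\lambda}}$$

*converges weakly to a finite measure $\pi$ on $[0,t_{\max}]$.*

We write $|\pi|=\lim s/K$ for the total mass, and "w.h.p." for "with probability tending to one". Non-Gaussian matrices and fixed ratios $M/N$ are not treated here.

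## II. The Number of Strict Local Minimizers of $\tilde F$

The *type* of a point $x$ is the triple $\tau_x=(\beta_x,u_x,\rho_x)$, where

$$\beta_x=\frac1K\sum_{i\in\omega^\star\setminus\sigma_x}\delta_{|x_i^\star|/\sqrt{2\lambda}},\qquad u_x=\frac{\#(\sigma_x\setminus\omega^\star)}K,\qquad\rho_x=\frac{\|Ax-y\|^2}{2\lambda K}.$$

It records the missed components, the false components and the residual. Let $\mathcal X$ be the set of triples $\tau=(\beta,u,\rho)$ in which $\beta$ is a finite measure on $[0,t_{\max}]$, $u>0$ and $\rho\ge0$. Measures carry the weak topology. For $\beta\le\pi$, define

$$W=\nu+\int t^2\,d\beta+\int(1-t)_+^2\,d(\pi-\beta),\qquad H=W-\rho,$$

$$Q=\sup_{\theta\ge0}\Big\{2\theta\rho-\theta^2\nu-\int\psi(\theta t)\,d\beta\Big\},\qquad\psi(w)=w^2-(w-1)_+^2.\tag{3}$$

Call $\tau$ *admissible* if $\beta\le\pi$ and $Q<\rho$. Since $\psi(w)\le w^2$, we then have $Q\ge\rho^2/W$, and so $0<\rho<W$. For such a type, set

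$$I(\tau)=\log\frac H{\rho-Q}+J\Big(\frac Hu\Big),\qquad J(w)=(w-1-\log w)\,\mathbb 1_{\{w<1\}}.\tag{4}$$

Note that $I(\tau)\ge\log(W/\rho)>0$. Finally, let

$$\Sigma(\tau)=\begin{cases}u-I(\tau)&\text{if $\tau$ is admissible and }\rho\le1,\\-\infty&\text{otherwise.}\end{cases}$$

We say that $x$ is *$d$-stable* if $F_0(x')\ge F_0(x)$ whenever $\#(\sigma_{x'}\triangle\sigma_x)\le d$. All coefficients of $x'$ may be refitted.

**Theorem 2** (Number of strict local minimizers)**.** *Let Assumption 1 hold and let $\tau\in\mathcal X$.*

1) *For every real $\Sigma'>\Sigma(\tau)$, there is a neighborhood $\mathcal V$ of $\tau$ such that, w.h.p.,*
$$\#\{x\in\tilde{\mathcal S}:\tau_x\in\mathcal V\}\le e^{\Sigma'M/2}.$$

2) *If $0<\Sigma'<\Sigma(\tau)$, then for every neighborhood $\mathcal V$ of $\tau$ there is $\delta>0$ such that, w.h.p.,*
$$\#\{x\in\tilde{\mathcal S}:\tau_x\in\mathcal V,\ x\text{ is $\delta K$-stable}\}\ge e^{\Sigma'M/2}.$$

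Thus types with $\Sigma<0$ are absent, and types with $\Sigma>0$ occur about $e^{\Sigma M/2}$ times in a typical instance. At $\Sigma=0$ we obtain only the upper bound. Two comments are in order.

- Each term has a meaning. The entropy of the false indices is $u$. The logarithm in (4) is the cost of fitting the unexplained data while hiding the missed components. The term $J$ is the cost of doing so with large coefficients. The cap $\rho\le1$ keeps the remaining columns from entering the support.
- On this exponential scale, CEL0 is as selective as any search over $o(K)$ indices. Theorem 1 tests one coordinate at a time, without refitting. Adding single replacements with refitting [17], swaps of bounded order [8], or an exhaustive search over all changes of $o(K)$ indices does not lower the exponent.

The proof of the lower bound uses a truncated second moment. The closest precedent is the existence proof for good sparse codewords in [18]. Amplifying a second moment bound by concentration goes back to Frieze [6]. Local optimality is not preserved by perturbations of $A$, so we apply these tools to deep wells of $F_0$, which are preserved.

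## III. Quantification of the Spurious Minimizers

We begin with data independent of $A$, as in the experiment of [15].

**Corollary 3** (Pure noise)**.** *Let Assumption 1 hold with $x^\star=0$ and $\nu>0$. For $u>0$, define*

$$\sinh\chi=\frac{2u}\nu,\quad\rho_u=\min\Big\{1,\frac{\nu(1+e^{-\chi})}2\Big\},\quad\Sigma_0(u)=u-\log\frac\nu{\rho_u}-J\Big(\frac{\nu-\rho_u}u\Big).$$

*Fix $0<u_1<u_2$, and let $Z$ count the $x\in\tilde{\mathcal S}$ with $u_1K\le\|x\|_0\le u_2K$. If $\max_{[u_1,u_2]}\Sigma_0$ is negative, then $Z=0$ w.h.p. If it is positive, then $\frac2M\log Z$ converges to it in probability. For $\nu\le1$,*

$$\Sigma_0(u)=u-\chi+\tanh(\chi/2).$$

The corresponding exponent for $F_0$ is $u$. So, for $\nu\le1$ and $\Sigma_0(u)>0$, the relaxation lowers the exponent by exactly $\chi-\tanh(\chi/2)$.

Next we determine the gap in cardinality found in [1], for signals of constant modulus.

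**Corollary 4** (Exact gap)**.** *Let Assumption 1 hold with $\gamma=0$. Suppose that all nonzero entries of $x^\star$ have modulus $\mu\sqrt{2\lambda}$, where $\mu>1$ is fixed and $|\pi|\mu(\mu-1)\ge\log\mu$. Then, in probability,*

$$\frac1K\min_{x\in\tilde{\mathcal S}\setminus\{x^\star\}}\#(\sigma_x\setminus\omega^\star)\longrightarrow\log\mu.$$

We now turn to the sublevel set $\{\tilde F\le\tilde F(0)\}$, which contains every descent trajectory started at zero. Let $x^{\rm or}$ be the oracle solution, that is, the least-squares solution on $\omega^\star$. The next condition ensures that $x^{\rm or}\in\tilde{\mathcal S}$ w.h.p.

**Assumption 2.** *We have $\pi\ne0$ and, for a fixed $\eta_0\in(0,1)$,*

$$\gamma\sqrt{2\log N}\le(1-\eta_0)\sqrt{2\lambda},\qquad\min_{i\in\omega^\star}|x_i^\star|\ge(1+\eta_0)\sqrt{2\lambda}+\gamma\sqrt{2\log s}.$$

Define

$$\alpha=\frac1{|\pi|}\sup\Big\{\frac u{I(\tau)}:\ \tau\text{ admissible},\ u\le H+\int(t^2-1)\,d(\pi-\beta)\Big\}.\tag{5}$$

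Multiplying $(\pi,\nu,\beta,u,\rho)$ by a constant leaves $I$ unchanged. Hence $\alpha$ depends only on the amplitude law $\pi/|\pi|$ and on $\nu/|\pi|$.

**Theorem 5** (Sharp threshold)**.** *Let Assumptions 1 and 2 hold.*

1) *If $\lim M/(2sL)>\alpha$, then w.h.p. $x^{\rm or}$ is the only $x\in\tilde{\mathcal S}$ with $\tilde F(x)\le\tilde F(0)$.*
2) *If $\lim M/(2sL)<\alpha$, then there is $\delta>0$ such that, w.h.p., at least $e^{\delta M}$ points of $\tilde{\mathcal S}$ are $\delta K$-stable and satisfy $\tilde F(x)<\tilde F(0)$.*

Above the threshold, any method that starts at zero, never increases $\tilde F$ and stops in $\tilde{\mathcal S}$ returns the oracle solution. Below it, traps exist, although a given algorithm may avoid them. The ℓ₁ threshold corresponds to $\alpha=1$.

**Proposition 6** (Comparison with ℓ₁)**.** *Let $\nu=0$.*

1) *If $\pi/|\pi|=\delta_\mu$ with $\mu>1$, then $\alpha\ge\mu(\mu-1)/\log\mu>1$, and $\alpha\to1$ as $\mu\downarrow1$.*
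2) *There is a two-point amplitude law on $(1,\infty)$ for which $\alpha<1$.*

For noiseless signals of constant modulus, optimizing $\lambda$ in Theorem 5 therefore gives exactly the ℓ₁ threshold. For some other signals the threshold is strictly lower. The gain in our example is small, and we have not optimized it.

## IV. Proof of the Upper Bound

### A. Conventions

Rescale so that $2\lambda=1$. Write $n=\gamma\sqrt M\,a_0$, where $a_0$ is one more independent Gaussian column, and set

$$\bar A=[a_0,A],\qquad\bar x=(\gamma\sqrt M,x^\star),\qquad\bar\omega=\{0\}\cup\omega^\star.$$

Vectors of $\mathbb R^N$ are given a zero coordinate at index $0$. Then $Ax-y=\bar A(x-\bar x)$ and $\bar x_0^2/K\to\nu$. For random quantities, $o(\cdot)$ is meant in probability, uniformly over the points and sets considered.

For fixed $u>0$, there are $e^{uM/2+o(M)}$ subsets of $\mathbb I_N$ of size at most $uK$. The same estimate holds for subsets of $\mathbb I_N\setminus\omega^\star$ of size $\lfloor uK\rfloor$. Moreover, $K=o(M)$ and $\log N=o(M)$.

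The singular values of an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries, $k\le M$, are within $\sqrt{k/M}+t$ of $1$, except with probability $2e^{-Mt^2/2}$ [4]. With union bounds, this gives the following facts for any deterministic set $\Omega$ of size $O(K)$.

- **(G1)** $\max_j|\|a_j\|-1|=o(1)$ and $\|\bar A_\Omega^T\bar A_\Omega-\mathrm{Id}\|=o(1)$.
- **(G2)** For fixed $\delta>0$, w.h.p. the singular values of all the matrices $\bar A_{\Omega\cup\Delta}$ with $\#\Delta\le\delta K$ are within $2\sqrt\delta$ of $1$.

We will also use the identity

$$I(\tau)=\min_{V\ge u}\Big\{\frac HV-1+\log\frac V{\rho-Q}\Big\},\tag{6}$$

where the minimum is attained at $V=\max(u,H)$.

### B. Two lemmas

**Lemma 7.** *For fixed $u_1>0$ and $\epsilon\in(0,1)$, w.h.p. every $x\in\tilde{\mathcal S}$ with $u_x\le u_1$ has $\rho_x\le1+\epsilon$.*

*Proof.* Fix a support $\omega$ of size $O(K)$ and condition on the columns in $\omega\cup\bar\omega$. This determines the least-squares residual $r$ on $\omega$. Suppose that $\|r\|^2>(1+\epsilon)K$. For the remaining columns, which number at least $N/2$, the variables $\langle a_j,r\rangle$ are independent centered Gaussians with variance at least $(1+\epsilon)/(2L)$.

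Since $(1+\epsilon/4)^2<1+\epsilon$, each exceeds $1+\epsilon/4$ with probability at least $e^{-(1-\epsilon')L}$, for some $\epsilon'>0$ and all large $N$. The probability that none does is at most $\exp(-\frac12Me^{\epsilon'L})$. There are $e^{O(M)}$ supports, so a union bound, (G1) and Theorem 1 conclude the proof. ∎

Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $\bar A_{\bar\omega}$, and put

$$\mathcal I(g)=\|g\|^2-1-\log\|Pg\|^2\in[0,\infty].$$

**Lemma 8.** *Fix $u_1,\epsilon>0$ and $I_0\in\mathbb R$. W.h.p., at most $e^{(u_1-I_0+\epsilon)M/2}$ sets $U\subseteq\mathbb I_N\setminus\omega^\star$ with $\#U\le u_1K$ admit a unit vector $v$ such that $\mathcal I(A_Uv)\ge I_0$.*

*Proof.* For fixed $U$ and $v$, the vector $g=A_Uv$ is $\mathcal N(0,\mathrm{Id}/M)$ and independent of $P$. The rank of $P$ is $M'=M-o(M)$. For fixed $t\in(0,1)$, integration against chi-square densities and Stirling's formula give

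$$\mathbb E\,e^{tM\mathcal I(g)/2}=\Big(\frac M{2e}\Big)^{tM/2}(1-t)^{-(1-t)M/2}\,\frac{\Gamma((M'-tM)/2)}{\Gamma(M'/2)}=e^{o(M)}.$$

Letting $t\uparrow1$, we get $\mathbb P(\mathcal I(g)\ge I_1)\le e^{-I_1M/2+o(M)}$ for every fixed $I_1$.

By (G2), w.h.p. all the norms $\|A_U\|$ are bounded by a constant. On bounded sets, $\min(\mathcal I,I_0)$ is a uniformly continuous function of $(\|g\|,\|Pg\|)$. We may therefore restrict $v$ to a net of fixed mesh, with $e^{O(K)}$ points, at the price of replacing $I_0$ by $I_0-\epsilon/2$. Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 2, part 1

We always have $\beta_x\le\pi_N$. So if $\beta\not\le\pi$, a small neighborhood of $\tau$ eventually contains no $\tau_x$. If $\rho>1$, Lemma 7 applies. Assume from now on that $\beta\le\pi$ and $\rho\le1$.

Let $x\in\tilde{\mathcal S}$ have type near $\tau$, and put

$$T=\sigma_x\cap\omega^\star,\quad B=\omega^\star\setminus T,\quad U=\sigma_x\setminus\omega^\star,\quad h=A_Ux_U,\quad r=y-Ax.$$

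By Theorem 1, $r\perp h$, and $|x_i|\ge1-o(1)$ on $\sigma_x$. Since $h+r=y-A_Tx_T$, (G1) gives

$$\|h\|^2\ge\bar x_0^2+\sum_{i\in B}|x_i^\star|^2+\sum_{i\in T}(1-|x_i^\star|)_+^2-\|r\|^2-o(K).\tag{7}$$

Let $c=\bar A_{\bar\omega}^Tr$. It vanishes on $T$ and satisfies $|c_i|\le1+o(1)$ on $B$. Also $\langle c,\bar x\rangle=\langle r,y\rangle=\|r\|^2$. For $w\ge0$ we have $\psi(w)=\max_{|z|\le1}(2zw-z^2)$. Thus, for each fixed $\theta\ge0$,

$$2\theta\|r\|^2-\|c\|^2=\sum_i(2\theta c_i\bar x_i-c_i^2)\le\theta^2\bar x_0^2+\sum_{i\in B}\psi(\theta|x_i^\star|)+o(K).\tag{8}$$

Finally, $P(h+r)=0$, so (G1) gives

$$\|Ph\|^2=\|Pr\|^2=\|r\|^2-\|c\|^2+o(K).\tag{9}$$

Choose $H'<H$, $R'>\max(\rho-Q,0)$ and $0<u'<u<u_1$. By (7)–(9) with a suitable $\theta$, there is a neighborhood of $\tau$ on which, w.h.p.,

$$\|h\|^2\ge H'K,\qquad\|Ph\|^2\le R'K,\qquad\|x_U\|^2\ge u'K,\qquad\#U\le u_1K.$$

Consequently,

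$$\mathcal I\Big(\frac{A_Ux_U}{\|x_U\|}\Big)\ge\min_{V\ge u'}\Big\{\frac{(H')_+}V-1+\log\frac V{R'}\Big\}.$$

If $Q\ge\rho$, the right side is arbitrarily large for small $R'$. Otherwise it can be made arbitrarily close to $I(\tau)$, by (6). A point of $\tilde{\mathcal S}$ is determined by its support, so each $U$ accounts for at most $2^s=e^{o(M)}$ points. Lemma 8 gives the result. ∎

## V. Proof of the Lower Bound

### A. Candidate points

We may take $\mathcal V$ open. As a function of $\rho$, the quantity $Q$ is nondecreasing and lower semicontinuous, hence left-continuous. If it is finite at $\rho$, the supremum in (3) is attained at every smaller value. After decreasing $\rho$ slightly, we may thus assume that $\rho<1$ and that the supremum is attained at some $\theta$. With $z(t)=\min(\theta t,1)$, the first-order condition gives

$$\rho=\theta\nu+\int tz\,d\beta,\qquad Q=\theta^2\nu+\int z^2\,d\beta.\tag{10}$$

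Choose $B\subseteq\omega^\star$ such that $K^{-1}\sum_{i\in B}\delta_{|x_i^\star|}\to\beta$. This is possible because $\beta\le\pi$: keep the appropriate proportion of indices in each cell of a slowly refining partition. Let $T=\omega^\star\setminus B$.

For $0<\eta<\min(1/4,1-\rho)$, define $\xi,p\in\mathbb R^{N+1}$ by

$$\xi_i=\operatorname{sign}(x_i^\star)\max(|x_i^\star|,1+\eta)\quad(i\in T),$$

$$p_0=(1-\eta)\theta\bar x_0,\qquad p_i=(1-\eta)\operatorname{sign}(x_i^\star)\,z(|x_i^\star|)\quad(i\in B),$$

all other entries being zero. Put $b=\bar x-\xi$. By (10),

$$\frac{\langle b,p\rangle}K\to\rho':=(1-\eta)\rho,\qquad\frac{\|p\|^2}K\to Q':=(1-\eta)^2Q,\qquad\frac{\|b\|^2}K\to W',$$

where $W'\to W$ as $\eta\to0$. Set

$$V=\max\{(1+\eta)^2u,\ W'-\rho'\},\qquad q=\frac{\rho'-Q'}V>0,\qquad m=\frac{b-p}{\sqrt{VK}}.$$

Then

$$I':=\lim_{N\to\infty}\big(\|m\|^2+q-1-\log q\big)=\frac{W'-\rho'}V-1-\log q.$$

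By (6), $I'\to I(\tau)$ as $\eta\to0$. Fix $\eta$ so that $u-I'>\Sigma'$ and $(\beta,u,\rho')\in\mathcal V$. Below, constants $C$ may depend on these choices, but not on $N$, $\delta$ or $\epsilon$.

Let $k=\lfloor uK\rfloor$, and let $\mathcal U$ be the family of $k$-subsets of $\mathbb I_N\setminus\omega^\star$. Write $e_S=\mathbb 1_S/\sqrt{\#S}$. For $U\in\mathcal U$, define

$$\omega_U=T\cup U,\qquad x^U=\xi+\sqrt{VK}\,e_U.$$

Every nonzero entry of $x^U$ has modulus at least $1+\eta$.

For a *pair* $(x,\omega)$, meaning that $\sigma_x\subseteq\omega\subseteq\mathbb I_N$, let

$$\mathcal E(x,\omega)=\|Ax-y\|^2+\#\omega.$$

Thus $\mathcal E(x,\sigma_x)=2F_0(x)$. Given $\delta>0$, call $U$ a *$(\kappa,\epsilon)$-well* if $\big|\|Ax^U-y\|^2-\rho'K\big|\le\epsilon K$ and every pair with $\#(\omega\triangle\omega_U)\le2\delta K$ satisfies

$$\mathcal E(x,\omega)\ge\mathcal E(x^U,\omega_U)+\kappa\big(\|x-x^U\|^2+\#(\omega\triangle\omega_U)\big)-\epsilon K.\tag{11}$$

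### B. Planting a well

Let $G$ have the Gaussian law of $\bar A$, and put

$$\zeta=m+(\sqrt q-1)e_U,\qquad\Lambda=\mathrm{Id}+\zeta e_U^T.$$

Let $\mathbb P_U$ be the law under which $\bar A=G\Lambda$, still with $y=\bar A\bar x$. Only the columns in $U$ are modified. Both $\Lambda$ and $\Lambda^{-1}=\mathrm{Id}-q^{-1/2}\zeta e_U^T$ have bounded norm.

**Lemma 9.** *There are $\kappa,\delta>0$ such that, for every $\epsilon>0$, the set $U$ is a $(\kappa,\epsilon)$-well w.h.p. under $\mathbb P_U$.*

*Proof.* Let $\Omega=\bar\omega\cup U$. We apply (G1) and (G2) to $G$.

*Residual.* Since $\Lambda e_U=m+\sqrt q\,e_U$, we have

$$r:=y-Ax^U=G\bar r,\qquad\bar r=p-\sqrt{qVK}\,e_U.$$

Hence $\|r\|^2/K\to Q'+qV=\rho'$.

*Gradient.* A direct computation gives

$$\Lambda^T\bar r=p+\big(\langle m,p\rangle-q\sqrt{VK}\big)e_U.$$

The coefficient of $e_U$ is $o(\sqrt K)$, by the definitions of $m$ and $q$. So $\|\bar A_\Omega^Tr-p_\Omega\|=o(\sqrt K)$, by (G1).

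For $j\notin\Omega$, conditionally on $r$, the variable $\langle a_j,r\rangle$ is centered Gaussian with variance $v=(\rho'+o(1))/(2L)$. Therefore

$$\mathbb E\Big[\sum_{j\notin\Omega}\big(|\langle a_j,r\rangle|-(1-\eta)\big)_+^2\,\Big|\,r\Big]\le Nv\,e^{-(1-\eta)^2/(2v)}=o(K).$$

Here we used $\rho'<(1-\eta)^2$, $N=Me^L$ and $Mv=O(K)$. It follows that

$$A^Tr=c+w,\qquad c_{\omega_U}=0,\qquad\|c\|_\infty\le1-\eta,\qquad\|w\|^2=o(K).\tag{12}$$

*Curvature.* Take a pair $(x,\omega)$ such that $\Delta=\omega\triangle\omega_U$ has size at most $2\delta K$, with $\delta\le1$. Let $d=x-x^U$. The vector $\Lambda d$ is supported on $\Omega\cup\Delta$, so (G2) gives

$$\|Ad\|^2\ge\|\Lambda d\|^2-C\sqrt\delta\,\|d\|^2.$$

The entries $\zeta_i$ with $i\ge1$ are $O(K^{-1/2})$, so $\|\zeta_\Delta\|\le C\sqrt\delta$. We thus have both

$$\|\Lambda d\|^2\ge\|d_\Delta\|^2-C\sqrt\delta\,\|d\|^2\qquad\text{and}\qquad\|\Lambda d\|^2\ge\|d\|^2/C.$$

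Combine these bounds with weights $1-\eta$ and $\eta$. For small $\delta$ and some $\kappa\in(0,\eta/2]$, we obtain

$$\|Ad\|^2\ge(1-\eta)\|d_\Delta\|^2+2\kappa\|d\|^2.\tag{13}$$

*Conclusion.* By (12) and (13), $\mathcal E(x,\omega)-\mathcal E(x^U,\omega_U)$ is at least

$$2\kappa\|d\|^2-2\|w\|\|d\|+\sum_{j\in\omega\setminus\omega_U}\big[(1-\eta)(d_j^2-2|d_j|)+1\big]+\sum_{i\in\omega_U\setminus\omega}\big[(1-\eta)d_i^2-1\big].$$

Each term of the first sum is at least $\eta$. In the second sum $|d_i|\ge1+\eta$, so each term is at least $\eta/2$. The remaining part is at least $\kappa\|d\|^2-\|w\|^2/\kappa$. This proves (11). ∎

Fix $\kappa$ and $\delta$ from now on.

### C. Counting wells

Let $S\subseteq U$, and put $t=\#S/k$ and $q_t=1-t+tq$. Under $\mathbb P_U$,

$$\bar Ae_S=\sqrt t\,Gm+G\big(e_S+\sqrt t(\sqrt q-1)e_U\big).\tag{14}$$

The vector in parentheses is supported on $U$ and has squared norm $q_t$. So, given $\bar A_{\bar\omega}$, the law of $\bar Ae_S$ is $\mathcal N(\sqrt t\,\bar Am,\,q_t\mathrm{Id}/M)$. On vectors supported in $S$ and orthogonal to $e_S$, the action of $\bar A$ keeps its original law and is independent of $(\bar A_{\bar\omega},\bar Ae_S)$.

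The columns in $\bar\omega\cup S$ therefore have the following density with respect to the original law:

$$f_S=q_t^{-M/2}\exp\Big(\frac M2\Big[\|\bar Ae_S\|^2-\frac{\|\bar Ae_S-\sqrt t\,\bar Am\|^2}{q_t}\Big]\Big),\qquad f_\emptyset=1.$$

This expression does not depend on $U\supseteq S$, and $f_U=d\mathbb P_U/d\mathbb P$. Under $\mathbb P_U$, (14) and (G1) give, uniformly in $S\subseteq U$,

$$\frac2M\log f_S=t\|m\|^2+q_t-1-\log q_t+o(1)\le tI'+o(1),\tag{15}$$

because $\log q_t\ge t\log q$.

Fix $\epsilon>0$. Let $\mathcal D_U$ be the event that $\frac2M\log f_S\le I'\#S/k+\epsilon$ for all $S\subseteq U$. Let $\mathcal W_U$ be the event that $U$ is a $(\kappa,\epsilon)$-well. Define

$$Y=\frac1{\#\mathcal U}\sum_{U\in\mathcal U}f_U\,\mathbb 1_{\mathcal D_U\cap\mathcal W_U}.$$

By symmetry, Lemma 9 and (15), we have $\mathbb EY\to1$.

The event $\mathcal D_U$ depends only on the columns in $\bar\omega\cup U$. Integrating out the other columns gives, for $j=\#(U\cap U')$,

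$$\mathbb E[f_U\mathbb 1_{\mathcal D_U}f_{U'}]=\mathbb E[f_U\mathbb 1_{\mathcal D_U}f_{U\cap U'}]\le e^{(jI'/k+\epsilon)M/2}.$$

The proportion of sets $U'$ with this overlap is at most $\binom kj(k/(N-s))^j$, and $k/(N-s)\le e^{-L}$ for large $N$. Since $I'<u$, we also have $MI'/(2k)\le L$ for large $N$. Hence

$$\mathbb EY^2\le e^{\epsilon M/2}\sum_{j=0}^k\binom kje^{j(MI'/(2k)-L)}\le2^ke^{\epsilon M/2}.$$

By the Paley–Zygmund inequality, $\mathbb P(Y\ge1/2)\ge e^{-\epsilon M}$ for large $N$. On the event $\{Y\ge1/2\}$, the bound on $f_U$ in $\mathcal D_U$ shows that the number of $(\kappa,\epsilon)$-wells is at least

$$\tfrac12\,\#\mathcal U\,e^{-(I'+\epsilon)M/2}=e^{(u-I'-\epsilon)M/2+o(M)}.\tag{16}$$

### D. From small probability to high probability

Let $D$ be the Frobenius distance from $\bar A$ to the set $\{Y\ge1/2\}$. It is a $1$-Lipschitz function of $\bar A$. By Gaussian concentration [9], each of the events $\pm(D-\mathbb ED)\ge t$ has probability at most $e^{-Mt^2/2}$. Since $\mathbb P(D=0)\ge e^{-\epsilon M}$, we get $\mathbb ED\le\sqrt{2\epsilon}$.

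So w.h.p. there is a matrix $\bar A'$, having at least the number (16) of wells, with $\|\bar A-\bar A'\|\le\epsilon_1:=3\sqrt\epsilon$. For every vector $v$,

$$\|\bar Av\|^2\ge(1-\epsilon_1)\|\bar A'v\|^2-\epsilon_1\|v\|^2.$$

Apply this to $v=x-\bar x$, which satisfies $\|v\|^2\le2\|x-x^U\|^2+CK$. If $U$ is a well for $\bar A'$, the two squared residuals at $x^U$ differ by at most $C\epsilon_1K$. It follows that, for small $\epsilon$, every $(\kappa,\epsilon)$-well of $\bar A'$ is a $(\kappa/2,C\sqrt\epsilon)$-well of $\bar A$.

### E. Proof of Theorem 2, part 2

For each of these wells, let $(\hat x,\hat\omega)$ minimize $\mathcal E$ over the pairs with $\#(\omega\triangle\omega_U)\le2\delta K$. Comparing it with $(x^U,\omega_U)$ and using the well property gives

$$\#(\hat\omega\triangle\omega_U)\le C\sqrt\epsilon\,K,\qquad\big|\|A\hat x-y\|^2-\rho'K\big|\le C\sqrt\epsilon\,K.\tag{17}$$

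For small $\epsilon$, the pair $(\hat x,\hat\omega)$ is therefore optimal among all pairs within $\delta K$ indices of $\hat\omega$.

This forces $\sigma_{\hat x}=\hat\omega$ and full column rank of $A_{\hat\omega}$, since otherwise an index could be deleted without changing the residual. Thus $\hat x$ is the least-squares solution on its support, and it is $\delta K$-stable. By (17), its type lies in $\mathcal V$ for small $\epsilon$ and large $N$.

Let $a_i^\perp$ be the component of $a_i$ orthogonal to the columns in $\hat\omega\setminus\{i\}$. Optimality against deleting or adding one index, with refitting, gives

$$|\hat x_i|\,\|a_i^\perp\|\ge1\quad(i\in\hat\omega),\qquad|\langle a_i,A\hat x-y\rangle|\le\|a_i^\perp\|\quad(i\notin\hat\omega).$$

Almost surely no two columns are orthogonal. Since $\#\hat\omega\ge2$, we get $\|a_i^\perp\|<\|a_i\|$ for all $i$. Theorem 1 then shows that $\hat x\in\tilde{\mathcal S}$.

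By (17), a given $\hat x$ arises from at most $e^{C\sqrt\epsilon M+o(M)}$ sets $U$. Dividing (16) by this number and taking $\epsilon$ small leaves at least $e^{\Sigma'M/2}$ distinct points. ∎

## VI. Proofs of the Results of Section III

By (G1), $\|y\|^2/K\to\Phi_0:=\nu+\int t^2\,d\pi$. Moreover, $\rho_x\le\|y\|^2/K$ on $\tilde{\mathcal S}$. Hence, when $u_x$ is restricted to a compact subset of $(0,\infty)$, the types lie w.h.p. in a compact subset of $\mathcal X$. There, part 1 of Theorem 2 applies through a finite cover.

*Proof of Corollary 3.* Here $W=\nu$ and $Q=\rho^2/\nu$, so

$$I=\log(\nu/\rho)+J((\nu-\rho)/u).$$

This function is convex in $\rho\in(0,\nu)$. Its derivative vanishes when $1/(\nu-\rho)=1/\rho+1/u$, that is, at $\rho=\nu(1+e^{-\chi})/2$. Its value there is $\chi-\tanh(\chi/2)$. Under the constraint $\rho\le1$, the minimizer is $\rho_u$. Theorem 2 and the continuity of $\Sigma_0$ conclude the proof. ∎

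Points with few false indices are handled by the uniqueness argument of [1].

**Lemma 10.** *Under Assumptions 1 and 2, there is $\delta_0>0$ such that, w.h.p., $x^{\rm or}$ is the only $x\in\tilde{\mathcal S}$ with $u_x\le\delta_0$.*

*Proof.* Put $c(x)=A^T(y-Ax)$. Given $A$, the entries of $x^{\rm or}-x^\star$ and of $c(x^{\rm or})$ are centered Gaussians. By (G1), their variances are at most $(1+o(1))\gamma^2$. So, w.h.p., $|x_i^{\rm or}|\ge1+\eta_0/2$ on $\omega^\star$ and $\|c(x^{\rm or})\|_\infty\le1-\eta_0/2$. In particular, $x^{\rm or}\in\tilde{\mathcal S}$.

Let $x\in\tilde{\mathcal S}$ with $u_x\le\delta_0$, and put $d=x-x^{\rm or}$ and $\Omega=\omega^\star\cup\sigma_x$. The $i$th entry of $(\mathrm{Id}-A^TA)d$ equals

- $d_i$ on $\sigma_x\cap\omega^\star$,
- $c_i(x)-x_i^{\rm or}$ on $\omega^\star\setminus\sigma_x$,
- $x_i-c_i(x^{\rm or})$ on $\sigma_x\setminus\omega^\star$.

By Theorem 1, its modulus is at least $\eta_0|d_i|/4$ in each case. Hence (G2) gives

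$$\tfrac{\eta_0}4\|d\|\le\|(\mathrm{Id}-A_\Omega^TA_\Omega)d_\Omega\|\le C\sqrt{\delta_0}\,\|d\|.$$

For small $\delta_0$, this forces $d=0$. ∎

*Proof of Corollary 4.* When $\nu=0$ and $\pi$ is concentrated at $\mu>1$, the admissible types are those with $0<|\beta|\le|\pi|$ and

$$W=|\beta|\mu^2,\quad\rho=\theta W,\quad0<\theta\le1/\mu.$$

For these types,

$$I=\log(1/\theta)+J(H/u).\tag{18}$$

So $\Sigma<0$ whenever $u<\log\mu$. Theorem 2 and Lemma 10 give the lower bound on the gap.

Conversely, take $\theta=1/\mu$ and $|\beta|=\log\mu/(\mu(\mu-1))$. Then $H=\log\mu$ and $\rho=\log\mu/(\mu-1)<1$. For $u=\log\mu+\epsilon$ with small $\epsilon>0$, we get $\Sigma=\epsilon-O(\epsilon^2)>0$. Part 2 of Theorem 2 applies. ∎

*Proof of Theorem 5.* Let $\Phi(\tau)=\rho+u+|\pi|-|\beta|$. On $\tilde{\mathcal S}$ we have $2\tilde F(x)/K=\Phi(\tau_x)+o(1)$, while $2\tilde F(0)/K\to\Phi_0$. Since $\pi$ is supported in $(1,\infty)$, the inequality in (5) is exactly $\Phi(\tau)\le\Phi_0$. Also $M/(2sL)\to1/|\pi|$.

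1) If $\alpha|\pi|<1$, then $\Sigma<0$ on the compact set

$$\{\tau:\ |\beta|\le|\pi|+1,\ u\ge\delta_0,\ \Phi(\tau)\le\Phi_0\}.$$

Cover it by finitely many open sets that, w.h.p., contain no type of a point of $\tilde{\mathcal S}$. By compactness, they still cover it when $\Phi_0$ is slightly increased. Lemma 10 then leaves only $x^{\rm or}$. This point lies in the sublevel set w.h.p., because $\nu+|\pi|<\Phi_0$.

2) If $\alpha|\pi|>1$, there is an admissible type with $u>I$ and $\Phi\le\Phi_0$. We first show that one may take $\rho\le1$.

If $\rho>1$, replace $(u,\rho)$ by $(u+\rho-1,1)$. This preserves $\Phi$. It moves $H/u$ toward $1$ without crossing it, so $J(H/u)$ does not increase. Put $v=1/\rho$. Since $\psi(vw)\ge v^2\psi(w)$, the new value of $Q$ is at most $v^2Q$. Using $QW\ge\rho^2$, we get

$$\frac{W-v\rho}{v\rho-v^2Q}\le\frac1v\cdot\frac{W-\rho}{\rho-Q}.$$

The new type is thus admissible, and $I$ has increased by at most $\log\rho\le\rho-1$. So $u>I$ still holds.

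Decreasing $u$ slightly now gives a type with $\Sigma>0$ and $\Phi<\Phi_0$. Apply part 2 of Theorem 2. ∎

*Proof of Proposition 6.* By homogeneity, take $|\pi|=1$.

1) In (18), the choice $|\beta|=1$, $\theta=1/\mu$, $u=H$ gives the lower bound.

For the limit, fix $w\in(0,1)$ and consider a type allowed in (5). If $H\ge wu$, then

$$\frac uI\le\frac{\mu^2(1-\theta)}{w\log(1/\theta)}\le\frac{\mu^2}w.$$

Otherwise $u\le(\mu^2-1)/(1-w)$ and $I\ge J(w)>0$. Hence $\limsup_{\mu\downarrow1}\alpha\le1/w$. Now let $w\uparrow1$.

2) Let $p=10^{-3}$ and $p'=0.96p$. Take

$$\pi=(1-p)\delta_\mu+p\,\delta_{1.1},\qquad(1-p)\mu^2=1-p'.$$

Then $\mu>1$ and $D:=\int(t^2-1)\,d\pi=p/4$. Every type allowed in (5) has $u\le H+D$.

The function maximized in (3) is affine for large $\theta$, so its finite supremum is attained and (10) holds. Put

$$h(t)=t-z(t)\ge t-1,\qquad v=1-\frac{\rho-Q}H\in(0,1),\qquad w=(1-H/u)_+.$$

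Then $wu\le D$, and (4) gives $I\ge v+v^2/2+w^2/2$. By (10), $\int th\,d\beta=H$ and $\int h^2\,d\beta=vH$. Therefore

$$H=\int(2th-h^2/v)\,d\beta.$$

The integrand is at most $vt^2$. If $v\le1/22$, it is also nonpositive at $t=1.1$.

Suppose first that $v>1/22$. Then $u\le v(1+D)+D\le v(1+23D)$, while $I\ge v(1+1/44)$. So $I/u>1.01$.

Suppose now that $v\le1/22$. Then $H\le(1-p')v$, so $v\ge(1+p')(1-w)u$ and

$$\frac Iu\ge(1+p')(1-w)+\frac{(1-w)^2u}2+\frac{w^2}{2u}.$$

If $w^2\le3D$, the last two terms sum to at least $w(1-w)$, and

$$I/u\ge1+p'(1-w)-w^2\ge1+p/10.$$

If $w^2>3D$, then $w^2/(2u)\ge w^3/(2D)\ge3w/2$, and $I/u\ge1+p'$.

In all cases $I/u\ge1+p/10$. Hence $\alpha<1$. ∎

## References

[1] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 36, 2020. arXiv:1806.05283.

[2] C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. *IEEE Transactions on Information Theory*, 61, 2015.

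[3] J. Chirinos-Rodríguez, C. Févotte, and E. Soubies. Optimization landscape of ℓ₀-Bregman relaxations. arXiv:2511.12157, 2025.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22, 2009.

[6] A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

[7] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952, 2017.

[8] H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68, 2020.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

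[10] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics*, 45, 2017.

[11] A. Maillard, T. Bonnaire, and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.

[12] M. Nikolova. Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6, 2013.

[13] T. Obuchi, Y. Nakanishi-Ohno, M. Okada, and Y. Kabashima. Statistical mechanical analysis of sparse linear regression as a variable selection problem. *Journal of Statistical Mechanics*, 2018.

[14] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact ℓ₀ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8, 2015.

[15] E. Soubies, L. Blanc-Féraud, and G. Aubert. On the local minimizers of the CEL0 relaxation. Conference communication, 2019.

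[16] E. Soubies, L. Blanc-Féraud, and G. Aubert. New insights on the optimality conditions of the ℓ₂-ℓ₀ minimization problem. *Journal of Mathematical Imaging and Vision*, 62, 2020.

[17] C. Soussen, J. Idier, D. Brie, and J. Duan. From Bernoulli–Gaussian deconvolution to sparse signal restoration. *IEEE Transactions on Signal Processing*, 59, 2011.

[18] R. Venkataramanan and S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Transactions on Information Theory*, 63, 2017.
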